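# Sharp Loss Bounds for Random Errors in the Transition Probabilities of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*— A policy that is optimal for estimated transition probabilities is run on a Markov decision process with different, true ones. Mastin and Jaillet bounded the resulting loss in terms of the largest total variation error, and proposed the study of random transition probabilities. We bound the loss in terms of the distribution of the error and the number of actions, with no dependence on the number of states. Their three bounds hold in expectation with the largest error replaced by an explicit effective error, which is never greater and can be smaller by an arbitrary factor. For independent errors, a comparison with a random tree gives the worst-case expected loss within a factor of four for every error distribution. For scale families with an exponential moment, we obtain the exact asymptotics as the horizon grows. Independent unbiased estimates halve the original bound. Stationary problems, in which a policy can return to the same error, obey a different law, which we also determine asymptotically.**

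## I. INTRODUCTION

Dynamic programming is usually carried out with transition probabilities that are somewhat wrong. In a large Markov decision process (MDP), a few of the estimated distributions are likely to be very wrong, even when most are accurate. A guarantee based on the largest error then says little. The average error is not the right substitute, because optimization favors the actions whose errors make them look attractive [2].

Mastin and Jaillet [1] proved that if every transition distribution has total variation error at most $k$, the loss is at most $2B(k)$, with $B$ as in (1) below. Lobel and Parr [3] showed that $B(k)$ is the optimal bound on the evaluation error of a single policy, and their loss bound is again $2B(k)$. Their result has recently been applied to model exploitation [4]. Other extensions use weighted norms [5] or Wasserstein distances [6]. Robust dynamic programming [7] changes the policy, whereas our subject is the policy of [1].

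Random errors have mostly been studied for particular estimators. Mannor et al. [8] approximate the bias and variance of value estimates. Agarwal, Kakade and Yang [9] give nearly optimal sample sizes for empirical models, and Kearns, Mansour and Ng [10] give a sampling algorithm whose cost does not depend on the number of states. These results use the structure of sampling noise, and for empirical estimates they can be stronger than any bound based only on the size of the errors.

This paper takes up the problem, posed in the conclusions of [1], of bounding the loss when the transition probabilities are random. The sizes of the errors are dominated by a given distribution, and their directions are arbitrary. We prove an expected loss bound $2B(k^*)$, where $k^*$ depends only on that distribution and the number $A$ of actions. A point mass recovers Theorems 1–3 of [1]. For stationary problems with effective horizon $H$, the governing quantity is instead the $L^p$ norm of $B(K)$, where $K$ is the error and $p\approx H\log A$. Both bounds are asymptotically sharp, including their constants. For small errors of scale $\delta$ with Gaussian tails, the worst expected loss has order $\delta H^2$ when each stage has new errors, and order $\delta H^{5/2}$ in stationary problems.

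Several ingredients are borrowed. Lemma 1 is the overlap argument of [3], with errors that vary between states. Counting action sequences instead of states goes back to [10]. The supermartingale of Lemma 2 is adapted from branching random walks [11], [12]. Comparisons with trees are known for directed polymers [13], including comparisons through association [14]. The stationary example uses the strategy of traveling to an extreme site and staying there, which is familiar from the parabolic Anderson model [15].

Section II sets up the model. Section III proves the upper bounds, and Section IV constructs matching examples.

## II. MARKOV DECISION PROCESSES WITH RANDOM ERRORS

The stages are $t=0,\dots,T$, and the discount factor is $\alpha\in(0,1]$. We allow $T=\infty$ when $\alpha<1$. Each stage has finitely many states, each state has at most $A$ actions, where $A\ge2$, and the initial state is fixed. All rewards, including terminal ones, lie in $[0,1]$. For rewards in $[0,\bar R]$, multiply the loss bounds by $\bar R$. Put $H_t=\sum_{u=t}^T\alpha^{u-t}$, $H=H_0$, and

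$$B(k)=\sum_{t=1}^T\alpha^t\big(1-(1-k)^t\big).\tag{1}$$

The bounds in Theorems 1–3 of [1] are the closed forms of $2B(k)$. For $T=\infty$,

$$H=\frac1{1-\alpha},\qquad B(k)=\frac{H\alpha k}{1-\alpha(1-k)}.\tag{2}$$

A *row* $e=(t,s,x)$ consists of a stage, a state and an action. It carries a true distribution $P_e$ and an estimated distribution $\hat P_e$ of the next state. Its *error* is $K_e=\frac12\|P_e-\hat P_e\|_1$.

Policies are deterministic lookup tables. Let $V^\pi$ and $\hat V^\pi$ be the values of $\pi$ at the initial state under $P$ and $\hat P$. Let $\pi^*$ and $\hat\pi$ maximize these values, respectively. The *loss* is

$$\mathcal L=V^{\pi^*}-V^{\hat\pi}\le H.$$

The pairs $(P_e,\hat P_e)$ are random. This covers a noisy estimate of a fixed system, a random system with a fixed nominal model, and a random system estimated from data. The state and action sets are not random. Unless stated otherwise, the rewards may depend arbitrarily on the rows.

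Fix a distribution $\nu$ on $[0,1]$, let $K\sim\nu$, and write $\bar k=\mathbb EK$. An error $K_e$ is *dominated by $\nu$* if $\Pr(K_e>k)\le\Pr(K>k)$ for all $k$. We consider three assumptions.

* **(C)** Conditionally on the rows of all earlier stages, each error is dominated by $\nu$.
* **(I)** The rows are independent, and each error is dominated by $\nu$.
* **(S)** The horizon is infinite, and the same states, rewards and rows are used at every stage. The collections of rows at different states are independent, and each error is dominated by $\nu$. The policies $\pi^*$ and $\hat\pi$ are stationary.

Assumption (I) implies (C). Assumption (C) permits any dependence within a stage, as when all rows of a stage come from one demand forecast.

For $\lambda>0$, define

$$\varphi(\lambda)=A\,\mathbb E(1-K)^{-\lambda},\qquad k_\lambda=1-\varphi(\lambda)^{-1/\lambda},\qquad k^*=k^*(\nu)=\inf_{\lambda>0}k_\lambda,\tag{3}$$

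with $k_\lambda=1$ if $\varphi(\lambda)=\infty$. We call $k^*$ the *effective error*.

Suppose $K\le k<1$. Then $(1-k)^\lambda\varphi(\lambda)$ is at most $A$ and tends to $A\nu(\{k\})$ as $\lambda\to\infty$. Hence $k^*\le k$, with strict inequality if $\nu(\{k\})<1/A$.

## III. RANDOM ERRORS IN TRANSITION PROBABILITIES

We first reduce the loss to a function of the errors met along a trajectory. For a sequence $k_0,k_1,\dots$ in $[0,1]$, let $W_t=\prod_{u<t}(1-k_u)$ and

$$g(k_0,k_1,\dots)=\sum_{t=1}^T\alpha^t(1-W_t)=\sum_{t=0}^{T-1}\alpha^{t+1}H_{t+1}W_tk_t.\tag{4}$$

The second form follows from $1-W_t=\sum_{u<t}W_uk_u$. The first shows that $g$ is nondecreasing in each argument.

Define the *overlap kernel* $Q_e=\min(P_e,\hat P_e)/(1-K_e)$, with $Q_e=P_e$ if $K_e=1$. With the rows held fixed, let $\mathbb E_Q^\pi$ denote expectation over the trajectory $e_0,e_1,\dots$ of $\pi$ under $Q$. Set

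$$\Gamma^\pi=\mathbb E^\pi_Q\,g(K_{e_0},K_{e_1},\dots),\qquad\Gamma=\sup_\pi\Gamma^\pi.$$

These quantities do not depend on the rewards.

*Lemma 1:* For every policy, $|V^\pi-\hat V^\pi|\le\Gamma^\pi$. Moreover,

$$\mathcal L\le(V^{\pi^*}-\hat V^{\pi^*})+(\hat V^{\hat\pi}-V^{\hat\pi})\le\Gamma^{\pi^*}+\Gamma^{\hat\pi}\le2\Gamma.\tag{5}$$

*Proof:* Under either model, a state sequence $s_0,\dots,s_t$ has probability at least $\prod_{u<t}(1-K_{e_u})Q_{e_u}(s_{u+1})$. These common lower bounds sum to $\mathbb E^\pi_QW_t$. The expected rewards at stage $t$ therefore differ by at most $1-\mathbb E^\pi_QW_t$. Summing with weights $\alpha^t$ gives the first claim. The second uses $\hat V^{\pi^*}\le\hat V^{\hat\pi}$. ∎

The next lemma controls all policies at once, at the price of one factor $A$ per stage.

*Lemma 2:* Assume (C), and let $\omega_t=\min_\pi\mathbb E^\pi_QW_t$. For every $\lambda>0$, we have $\mathbb E\omega_t\ge(1-k_\lambda)^t$. For every $\eta\in(0,1)$, with probability at least $1-\eta$,

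$$\omega_t\ge\eta^{1/\lambda}(1-k_\lambda)^t\quad\text{for all }t.$$

*Proof:* We may assume that $\varphi=\varphi(\lambda)$ is finite. Let $N_0=1$ and

$$N_t=\sum_{x_0,s_1,\dots,x_{t-1},s_t}\ \prod_{u<t}(1-K_{e_u})^{-\lambda}Q_{e_u}(s_{u+1}),$$

where $e_u=(u,s_u,x_u)$. Each summand depends only on the stages before $t$.

Since each $Q_e$ sums to one, passing to $N_{t+1}$ multiplies a summand ending at $s$ by $\sum_x(1-K_{(t,s,x)})^{-\lambda}$. This multiplier has conditional expectation at most $\varphi$. Thus $N_t/\varphi^t$ is a nonnegative supermartingale.

For every policy, Jensen's inequality gives

$$(\mathbb E^\pi_QW_t)^{-\lambda}\le\mathbb E^\pi_QW_t^{-\lambda}\le N_t.$$

Hence $\omega_t\ge N_t^{-1/\lambda}$. A second use of Jensen's inequality gives $\mathbb E\omega_t\ge\varphi^{-t/\lambda}$. The last claim follows from the maximal inequality $\Pr(\sup_tN_t/\varphi^t>1/\eta)\le\eta$. ∎

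Under (I), the worst case for $\Gamma$ can be identified exactly. Give the edges of the $A$-ary tree of depth $T$ independent labels with distribution $\nu$. Let $Z$ be the maximum of $g$ over the label sequences of paths from the root. Let $Z_t$ be the same variable for horizon $T-t$, and put $z_t=\mathbb EZ_t$ and $z=z_0$. By (4),

$$Z_t\overset d=\max_{1\le i\le A}\alpha\big[K_iH_{t+1}+(1-K_i)Z_{t+1,i}\big],\tag{6}$$

where the $K_i$ and $Z_{t+1,i}$ are independent copies of $K$ and $Z_{t+1}$.

*Lemma 3:* Under (I), $\mathbb Ef(\Gamma)\le\mathbb Ef(Z)$ for every nondecreasing convex $f:\mathbb R\to\mathbb R$.

We prove this in the Appendix. Equality holds for the tree itself, with $P$ following the chosen edge and $\hat P$ diverting a mass equal to the label to an absorbing state. In that MDP, $\Gamma=Z$.

Neither lemma applies under (S), since an error may be met repeatedly. However, a stationary policy makes a new decision only on reaching a new state, so we count those states instead of stages.

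Fix $c\in[0,1]$, and let $\nu_c$ be the distribution of $\max(K,c)$. Run a stationary policy $\pi$ under $Q$. Let $J_i=\max(K_e,c)$, where $e$ is the row used at the $i$th distinct state visited. If there is no such state, let $J_i=c$.

*Lemma 4:* Assume (S), and let $\pi$ be a stationary policy that may depend on all rows and rewards. For nonnegative nondecreasing functions $h_1,\dots,h_n$,

$$\mathbb E\,\mathbb E^\pi_Q\prod_{i=1}^nh_i(J_i)\le A^n\prod_{i=1}^n\int h_i\,d\nu_c.$$

*Proof:* Let $\sigma$ be a stationary policy whose actions are chosen uniformly and independently at each state, independently of everything else. Drive the trajectories of $\pi$ and $\sigma$ with the same random numbers.

Condition on everything except $\sigma$. With probability at least $A^{-n}$, $\sigma$ agrees with $\pi$ at the first $n$ distinct states visited by $\pi$, or at all of them if there are fewer. On this event, the two policies have the same $J_1,\dots,J_n$. The expectation for $\pi$ is therefore at most $A^n$ times the expectation for $\sigma$.

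Now fix $\sigma$. Consider the event that the $i$th distinct state is $s$. This event, and the values of $J_1,\dots,J_{i-1}$ on it, are determined by the random numbers and the rows at states other than $s$. By independence, the conditional expectation of $h_i(J_i)$ is at most $\int h_i\,d\nu_c$. The same bound holds when there is no $i$th state, since $h_i(c)\le\int h_i\,d\nu_c$. Apply this for $i=n,\dots,1$. ∎

All repeated visits together can be charged to a single row.

*Lemma 5:* Under (S), every trajectory of a stationary policy satisfies

$$g(K_{e_0},K_{e_1},\dots)\le g(J_1,J_2,\dots)+\sup_{n\ge1}\alpha^n\big(B(J_n)-B(c)\big).\tag{7}$$

*Proof:* Put $k_t=\max(K_{e_t},c)$ and $\beta_t=\alpha(1-k_t)$. By monotonicity, it suffices to bound $g(k_0,k_1,\dots)$. The weights $(1-\beta_t)\prod_{u<t}\beta_u$ sum to one, so (2) and (4) give

$$g(k_0,k_1,\dots)-B(c)=\sum_{t\ge0}\Big(\prod_{u<t}\beta_u\Big)(1-\beta_t)\big(B(k_t)-B(c)\big).\tag{8}$$

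Every term is nonnegative. Call a time *new* if its state has not been visited before, and *old* otherwise.

In the terms with $t$ new, delete the factors $\beta_u$ with $u$ old. This can only increase them, and it turns them into the initial terms of expansion (8) for $g(J_1,J_2,\dots)-B(c)$.

If $t$ is old, then $k_t=J_n$ for some $n$, and at least $n$ new times precede $t$. Its term is thus at most

$$\alpha^n\big(B(J_n)-B(c)\big)\cdot(1-\beta_t)\prod_{u<t,\ u\text{ old}}\beta_u.$$

Summed over old times, the factors after the dot telescope to at most one. ∎

These lemmas yield the loss bounds.

*Theorem 1:* Under (C), for any horizon and discount factor,

$$\mathbb E\mathcal L\le2B(k^*).\tag{9}$$

For every $\lambda>0$ and $\eta\in(0,1)$, with probability at least $1-\eta$,

$$\mathcal L\le2B(k_\lambda)+\frac{2H}{\lambda}\log\frac1\eta.$$

*Proof:* We have $\Gamma\le\sum_{t=1}^T\alpha^t(1-\omega_t)$, so Lemma 2 gives $\mathbb E\Gamma\le B(k_\lambda)$ for every $\lambda$. Now use (5). The second claim follows in the same way, using $1-\eta^{1/\lambda}\le\lambda^{-1}\log(1/\eta)$. ∎

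For example, suppose that $-\log(1-K)$ has mean $\mu$ and is sub-Gaussian with variance proxy $v$. Then (3) gives

$$k^*\le\mu+\sqrt{2v\log A}.$$

Applying [1] or [3] through a union bound would put the total number of rows in place of $A$.

*Theorem 2:* Under (I), $\mathbb Ef(\mathcal L)\le\mathbb Ef(2Z)$ for every nondecreasing convex $f$. In particular,

$$\mathbb E\mathcal L\le2z\le2B(k^*).$$

*Proof:* Combine (5) with Lemma 3. The inequality $z\le B(k^*)$ is the bound on $\mathbb E\Gamma$ in the preceding proof, applied to the tree. ∎

*Theorem 3:* Assume (I), and suppose that $P$ and the rewards are not random. Let $b=\sup_e\frac12\|P_e-\mathbb E\hat P_e\|_1$ be the bias of the estimates. Then

$$\mathbb E\mathcal L\le z+B(b)\le B(k^*)+B(\bar k).$$

In particular, unbiased estimates with errors at most $k$ satisfy $\mathbb E\mathcal L\le B(k)$.

*Proof:* Choose $\pi^*$ nonrandom. The probability of a trajectory is a product of entries from different stages. Hence $\mathbb E\hat V^{\pi^*}$ is the value of $\pi^*$ under the kernel $\mathbb E\hat P$. By Lemma 1 for the pair $(P,\mathbb E\hat P)$, the first difference in (5) has expectation at most $B(b)$. By Lemma 3, the second has expectation at most $z$. Convexity of the norm gives $b\le\bar k$. ∎

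*Theorem 4:* Assume (S), and let

$$p=1+\frac{\log A}{\log(1/\alpha)}.$$

Write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. For every $c\in[0,1]$,

$$\mathbb E\mathcal L\le2B\big(k^*(\nu_c)\big)+2(\alpha H)^{1/p}\,\big\|(B(K)-B(c))^+\big\|_p.\tag{10}$$

*Proof:* Take expectations in (7) for $\pi=\pi^*$ and $\pi=\hat\pi$. Define $k_\lambda$ from $\nu_c$. Lemma 4 with $h_i(k)=(1-k)^{-\lambda}$, followed by Jensen's inequality, gives

$$\mathbb E\prod_{i\le n}(1-J_i)\ge(1-k_\lambda)^n.$$

So the first term on the right of (7) has expectation at most $B(k^*(\nu_c))$.

The choice of $p$ gives $A\alpha^p=\alpha$. Bounding the supremum by a sum and using Lemma 4, we find that the $p$th moment of the second term is at most

$$\sum_{n\ge1}(A\alpha^p)^n\,\big\|(B(K)-B(c))^+\big\|_p^p=\alpha H\,\big\|(B(K)-B(c))^+\big\|_p^p.$$

Now apply (5). ∎

If $K\le k$, the choice $c=k$ in (10) recovers $2B(k)$.

## IV. TIGHT EXAMPLES

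Let $\mathcal L_I(\nu)$ and $\mathcal L_S(\nu)$ be the suprema of $\mathbb E\mathcal L$ over instances with nonrandom rewards that satisfy (I) and (S), respectively. The number of states is unrestricted. The examples below work for every rule of breaking ties.

Each example has two absorbing states with error-free rows. The state $\oplus$ pays 1 at every stage, and $\ominus$ pays 0. All other states are called *live*. Probability that moves from a live state to an absorbing one is said to *leak*.

### A. Independent rows

In the labeled tree, let $Z'$ be the maximum of $g$ over the paths that begin with the first edge at the root. Let $Z''$ be the maximum over the remaining paths, so that $Z=\max(Z',Z'')$.

*Theorem 5:* For all $\nu$, $A$, $\alpha$ and $T\ge1$,

$$\mathcal L_I(\nu)\ge\mathbb E\min(Z',H/2)+\mathbb E\min(Z'',H/2).\tag{11}$$

Consequently, $z/2\le\mathcal L_I(\nu)\le2z$. If $K\le k$ and $2B(k)\le H$, then

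$$2\alpha z_1\le\mathcal L_I(\nu)\le2z.\tag{12}$$

The condition for (12) says that the bound of [1] is no worse than the trivial bound $H$. For $T=\infty$ we have $z_1=z$, so Theorem 2 is then tight within the factor $\alpha$.

*Proof:* We choose rewards that make all paths look almost equally good, whatever the labels are.

Rounding the labels down to a grid of mesh $\epsilon$ changes $g$ by at most $\epsilon\sum_{t\le T}t\alpha^t$. We may therefore assume that $\nu$ has finite support.

*States and rows.* A live state at stage $t$ is a vertex at depth $t$, together with a record of $t$ labels. Its actions are the $A$ outgoing edges. Each row $e$ at a live state draws an independent label $\xi_e\sim\nu$. In both models, the row moves with probability $1-K_e$ to the chosen child, with $\xi_e$ appended to the record. The remaining mass leaks.

We define $K_e$ recursively. The record determines the earlier errors $k_0,\dots,k_{t-1}$. Let $K_e$ be the largest $k_t\in[0,\xi_e]$ such that

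$$\sum_{u\le t}\alpha^{u+1}H_{u+1}W_uk_u\le H/2.$$

The reachable live states form an $A$-ary tree with independent labels of distribution $\nu$. Consider a path in this tree, with labels $\xi_0,\xi_1,\dots$. By (4), its errors satisfy

$$\bar g:=g(k_0,k_1,\dots)=\min\{g(\xi_0,\xi_1,\dots),H/2\}.$$

*Rewards.* Recursively, let $\rho_t$ be the largest number in $[0,1]$ such that $\sum_{u\le t}\alpha^uW_u\rho_u\le H/2$. It is a nonrandom function of the state. Since $\sum_{t=0}^T\alpha^tW_t=H-\bar g\ge H/2$, every path has

$$\sum_{t=0}^T\alpha^tW_t\rho_t=H/2,\qquad\sum_{t=0}^T\alpha^tW_t(1-\rho_t)=H/2-\bar g.$$

Fix $\epsilon\in(0,1/2)$. On the first root edge and below it, pay $(1-2\epsilon)\rho_t$, and let $P$ leak to $\oplus$ and $\hat P$ to $\ominus$. A path there has

$$\hat V=(1-2\epsilon)H/2,\qquad V=(1-2\epsilon)H/2+\bar g.$$

Everywhere else, pay $(1-\epsilon)(1-\rho_t)$, and let $P$ leak to $\ominus$ and $\hat P$ to $\oplus$. A path there has

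$$\hat V=(1-\epsilon)H/2+\epsilon\bar g,\qquad V=(1-\epsilon)(H/2-\bar g).$$

Each row depends only on its own label and has error $K_e\le\xi_e$, so (I) holds.

*Loss.* The policy $\hat\pi$ selects a path of the second kind with the largest $\bar g$. Comparing it with the best path of the first kind gives

$$\mathcal L\ge\min(Z',H/2)+\min(Z'',H/2)-\epsilon H.$$

This proves (11).

The sum of the two minima is at least $\min(Z,H/2)\ge Z/2$, which gives $\mathcal L_I(\nu)\ge z/2$. Under the condition for (12), neither minimum truncates. Replacing the first label by zero shows that $\mathbb EZ'$ and $\mathbb EZ''$ are at least $\alpha z_1$. The upper bounds are Theorem 2. ∎

For asymptotic statements, fix $A$ and a random variable $X\ge0$. Assume that $\mu=\mathbb EX>0$ and that $\mathbb Ee^{\theta X}<\infty$ for some $\theta>0$. For $\delta>0$, let $\nu$ be the distribution of

$$K=1-e^{-\delta X}.\tag{13}$$

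Substituting $\theta=\lambda\delta$ in (3) gives

$$k^*=1-e^{-\delta\kappa},\qquad\kappa=\inf_{\theta>0}\frac{\log(A\,\mathbb Ee^{\theta X})}{\theta}\ge\mu.$$

We use the Hammersley–Kingman–Biggins theorem [11], [12] in the following form. Label the infinite $A$-ary tree with independent copies of $X$, and let $M_n$ be the largest sum along a path of length $n$ from the root. Then $M_n/n\to\kappa$ almost surely.

By Fatou's lemma, for every $\epsilon>0$ some $n$ has $\mathbb EM_n/n>(1-\epsilon)\kappa$. Follow a best path of length $n$, and repeat from its endpoint. The block sums are independent copies of $M_n$. Along this *greedy ray*, the average label therefore converges almost surely to $\mathbb EM_n/n$.

*Corollary 1:* For the family (13), as $H\to\infty$,

$$\mathcal L_I(\nu)=(1+o(1))\min\{2B(k^*),H\},$$

uniformly in $\delta$, $\alpha$ and $T$.

*Proof:* Only the lower bound is needed. Fix $\epsilon\in(0,1)$, and start a greedy ray after the first root edge. There is a $t_0$, independent of $\delta$, $\alpha$ and $T$, with the following property. With probability at least $1-\epsilon$, the first $t$ labels sum to at least $(1-\epsilon)\kappa t$ for all $t\ge t_0$. On this event, concavity gives

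$$Z'\ge(1-\epsilon)\sum_{t=t_0}^T\alpha^t(1-e^{-\delta\kappa t})\ge(1-\epsilon)(1-t_0/H)B(k^*).$$

The last step holds because $1-e^{-\delta\kappa t}$ increases in $t$, and the omitted stages carry at most the fraction $t_0/H$ of the total weight $H$. The same argument applies to $Z''$. Substitute in (11). ∎

The order $z$ cannot be improved by another planning rule that knows only $\hat P$, the rewards and $\nu$, even a randomized and adaptive one. Let $\hat P$ follow the tree, with zero rewards at live states. Split the root actions into two groups, each of size at least $\lfloor A/2\rfloor\ge A/3$. The rule starts in one of these groups with probability at most $1/2$. Let $P$ leak the labels to $\oplus$ in that group's subtrees only. The expected optimal value is at least $z/3$, so the expected loss is at least $z/6$.

### B. A fixed true model

The preceding construction for Theorem 5 makes both models random. When $P$ is fixed, Theorem 3 is sharp for small errors.

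*Theorem 6:* Let $\alpha=1$ and $T\to\infty$, and consider the instances of Theorem 3.

1. For the family (13) with $\delta T\to0$, the supremum of $\mathbb E\mathcal L$ is $(1+o(1))\,\delta(\kappa+\mu)T^2/2$.
2. For unbiased estimates with errors at most $k$, where $kT\to0$, it is $(1+o(1))\,kT^2/2$.

*Proof:* The upper bounds follow from Theorem 3, since $B(k)\le kT(T+1)/2$, $k^*\le\delta\kappa$ and $\bar k\le\delta\mu$.

For the lower bounds, let an error-free initial decision lead either to a chain or to an $A$-ary tree. Live states pay nothing, and all leaks go to $\oplus$. Suppose that a path has leaks $\delta a_u$, where the $a_u$ are bounded and their averages converge to $a$. Its value is

$$\delta\sum_{t\le T}\sum_{u<t}a_u+O(\delta^2T^3)=(a+o(1))\,\delta T^2/2.$$

Call $a$ the *rate* of the path.

For part 1, let $X'=(1-\epsilon)\min(X,y)$. For small $\delta$, we have $\delta X'\le1-e^{-\delta X}$. Let $\mu'=\mathbb EX'$, and let $\kappa'$ be the limiting average along a greedy ray for $X'$. By monotone convergence, we can choose the block length, $y$ and $\epsilon$ so that $d=\kappa'+\mu'-\epsilon$ is positive and as close to $\kappa+\mu$ as desired.

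Give each row an independent copy $X'_e$, and use the following leaks.

| | true leak | estimated leak |
|---|---|---|
| tree | $\delta y$ | $\delta(y+X'_e)$ |
| chain | $\delta(y+d)$ | $\delta(y+d-X'_e)$ |

The chain has estimated rate $y+\kappa'-\epsilon$, and the greedy ray has estimated rate $y+\kappa'$. With probability tending to one, $\hat\pi$ enters the tree and loses $(d+o(1))\delta T^2/2$.

For part 2, take $\delta=k$. Give the tree true leaks $k$ and estimated leaks $kX_e$, where $X_e$ is uniform on $\{0,2\}$. Here $\kappa=2$, since $A\,\mathbb Ee^{\theta X}\ge e^{2\theta}$ and $X\le2$. Give the chain the leak $(2-\epsilon)k$ in both models. With probability tending to one, $\hat\pi$ enters the tree and loses $(1-\epsilon+o(1))kT^2/2$. ∎

### C. Stationary problems

Let $T=\infty$, take $p$ from Theorem 4, and put $m=\|B(K)\|_p$.

*Theorem 7:* For every $\nu$ and every integer $j\ge0$,

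$$\mathcal L_S(\nu)\ge\big(1-2e^{-A^j}\big)\min\Big\{H,\ 2\alpha^{j+2}\Big(\frac m{pH}\Big)^{1/(p-1)}m\Big\}.\tag{14}$$

*Proof:* Choose $k>0$ with $q=\Pr(K\ge k)>0$. If there is none, then $m=0$ and the claim is trivial. Let $n=\lceil\log_A(1/q)\rceil+j$.

The initial state has two actions, each leading to an error-free $A$-ary tree of depth $n$. Each leaf has one action and is independently *active* with probability $q$. An inactive leaf moves to $\ominus$ in both models. An active leaf returns to itself with probability $1-k$ and leaks the rest.

In the first tree, $P$ leaks to $\oplus$ and $\hat P$ to $\ominus$. In the second tree, the destinations are reversed. Assumption (S) holds. With probability at least $1-2e^{-A^j}$, both trees have an active leaf, and we work on this event.

Put $G=\alpha^{n+1}B(k)$. A path to an active leaf spends expected discounted time $H-G$ in live states. A path to an inactive leaf spends no more.

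Pay zero on the second branch. On the first branch, including its initial action, pay a constant $r\in[0,1]$ at each live step, where

$$r(H-G)=(1-\epsilon)\min(G,H-G).$$

The first branch has optimal estimated value less than $G$, and optimal true value $r(H-G)+G$. The second has optimal estimated value $G$ and true value zero. Hence $\mathcal L\ge(1-\epsilon)\min(2G,H)$.

By the definitions of $n$ and $p$, we have $G\ge\alpha^{j+2}q^{1/(p-1)}B(k)$. Letting $\epsilon\to0$ and optimizing over $k$ gives

$$\mathcal L_S(\nu)\ge(1-2e^{-A^j})\min\{H,2\alpha^{j+2}w\},\qquad w=\sup_kB(k)\Pr(K\ge k)^{1/(p-1)}.$$

Since $B$ is continuous and strictly increasing, $\Pr(B(K)\ge y)\le(w/y)^{p-1}$ for $y>0$. Therefore

$$m^p=\int_0^Hpy^{p-1}\Pr(B(K)\ge y)\,dy\le pHw^{p-1},$$

which gives (14). ∎

*Corollary 2:* For the family (13), let $\alpha\to1$ with $\delta\ge e^{-o(H)}$. Then

$$\mathcal L_S(\nu)=(1+o(1))\min\{2\|B(K)\|_p,\ H\}.$$

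*Proof:* We have $p\sim H\log A$ and

$$m\ge\alpha H\,\mathbb EK\ge\alpha H\min(\delta,1)\,\mathbb E(1-e^{-X}).$$

Thus $(m/(pH))^{1/(p-1)}\to1$, and (14) with $j=\lfloor\sqrt H\rfloor$ gives the lower bound.

For the upper bound, write $B_\delta(y)=B(1-e^{-\delta y})$. By (1), this function is concave and vanishes at zero. For every fixed $y$ with $\Pr(X\ge y)>0$,

$$m\ge B_\delta(y)\Pr(X\ge y)^{1/p}=(1-o(1))B_\delta(y).\tag{15}$$

If $X$ has finite essential supremum $\bar y$, then (15) and concavity give $m\ge(1-o(1))B_\delta(\bar y)$. Lemma 1 gives $\mathcal L\le2B_\delta(\bar y)$, as required.

Suppose that $X$ is unbounded. Since $\mathcal L\le H$, we need only consider parameters with $m<H/2$. As $(\alpha H)^{1/p}\to1$, Theorem 4 with $c=0$ reduces the claim to $B_\delta(\kappa)=o(m)$.

Fix $y>0$. By (2), $B_\delta(y)=Hu/(1+u)$, where $u=\alpha H(1-e^{-\delta y})$. By (15), eventually $u\le2$. This forces $\delta\to0$, and

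$$\frac{B_\delta(\kappa)}{B_\delta(y)}\le3\,\frac{1-e^{-\delta\kappa}}{1-e^{-\delta y}}\longrightarrow\frac{3\kappa}y.$$

Since $y$ is arbitrary, (15) completes the proof. ∎

As an illustration, let $X$ be the absolute value of a standard normal variable, and suppose also that $\delta H^{3/2}\to0$. Then $m\sim\delta H^2\sqrt{p/e}$. The upper estimate follows from $B(K)\le\delta H^2X$ and $\|X\|_p\sim\sqrt{p/e}$. The lower estimate follows from $m\ge B_\delta(\sqrt p)\Pr(X\ge\sqrt p)^{1/p}$. The two corollaries give

$$\mathcal L_I(\nu)\sim2\kappa\,\delta H^2,\qquad\mathcal L_S(\nu)\sim2\sqrt{\frac{\log A}{e}}\;\delta H^{5/2}.$$

## V. CONCLUSIONS

With random transition errors, the worst-case loss is governed by the errors that a policy can reach through its choices. When each stage has new errors, their effect is described by the speed of a branching random walk. In stationary problems, it is described by a moment of order $H\log A$. The loss bounds of [1] are the case of a point mass.

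Our examples use state spaces that grow exponentially with the depth of the tree, and the sharp loss for a prescribed number of states remains open. For a fixed true model, we have established the sharp constant only for small errors in undiscounted problems.

## APPENDIX

*Proof of Lemma 3:* A random vector $Y$ is *associated* if $\operatorname{Cov}(f_1(Y),f_2(Y))\ge0$ for all bounded, coordinatewise nondecreasing $f_1,f_2$. We use three facts from [16].

* Independent random variables are associated.
* Nondecreasing functions of an associated vector form an associated vector.
* An associated vector satisfies $\Pr(\max_iY_i\le y)\ge\prod_i\Pr(Y_i\le y)$.

Write $Y\preceq Y'$ if $\mathbb Ef(Y)\le\mathbb Ef(Y')$ for every nondecreasing convex $f$.

First let $T<\infty$. Dynamic programming applied to (4) gives $\Gamma=\Gamma_0(s_0)$, where $\Gamma_T=0$ and

$$\Gamma_t(s)=\max_xY_{(t,s,x)},\qquad Y_e=\alpha\Big[K_eH_{t+1}+(1-K_e)\sum_{s'}Q_e(s')\Gamma_{t+1}(s')\Big].$$

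We show by backward induction that the vector $\Gamma_t$ is associated and that $\Gamma_t(s)\preceq Z_t$ for every $s$. Both statements are trivial at $t=T$.

*Association.* The rows of stage $t$ are independent of one another and of $\Gamma_{t+1}$. Given $\Gamma_{t+1}$, the vector $Y=(Y_e)$ of that stage thus has independent coordinates. For bounded nondecreasing $f_1,f_2$, write

$$\operatorname{Cov}(f_1(Y),f_2(Y))=\mathbb E\operatorname{Cov}\big(f_1(Y),f_2(Y)\mid\Gamma_{t+1}\big)+\operatorname{Cov}\big(\mathbb E[f_1(Y)\mid\Gamma_{t+1}],\,\mathbb E[f_2(Y)\mid\Gamma_{t+1}]\big).$$

The first term is nonnegative by conditional independence. The second is nonnegative because both conditional expectations are nondecreasing functions of the associated vector $\Gamma_{t+1}$. So $Y$ is associated, and hence so is $\Gamma_t$.

*One action.* Condition on row $e$. Apply Jensen's inequality to the average over $s'$, and then apply the induction hypothesis to each $\Gamma_{t+1}(s')$. With $Z_{t+1}$ independent of $K_e$ and $K$, this gives the first comparison in

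$$Y_e\preceq\alpha\big[K_eH_{t+1}+(1-K_e)Z_{t+1}\big]\preceq\alpha\big[KH_{t+1}+(1-K)Z_{t+1}\big].\tag{16}$$

The second holds because $Z_{t+1}\le H_{t+1}$, so that the expression is nondecreasing in the error.

*The maximum.* By association, $\Gamma_t(s)$ is stochastically at most the maximum of independent copies of the $Y_{(t,s,x)}$. If $f$ is nondecreasing and convex, so is $y\mapsto f(\max(y,a))$ for every constant $a$. We may therefore replace these independent copies, one at a time, by independent copies of the right side of (16). If the state has fewer than $A$ actions, adding further copies can only increase the maximum. By (6), $\Gamma_t(s)\preceq Z_t$.

For $T=\infty$, truncation at horizon $n$ changes each of $\Gamma$ and $Z$ by at most $\alpha^{n+1}/(1-\alpha)$. Let $n\to\infty$. ∎

## REFERENCES

[1] A. Mastin and P. Jaillet, "Loss bounds for uncertain transition probabilities in Markov decision processes," in *IEEE Conference on Decision and Control*, 2012.

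[2] J. E. Smith and R. L. Winkler, "The optimizer's curse: Skepticism and postdecision surprise in decision analysis," *Management Science*, vol. 52, pp. 311–322, 2006.

[3] S. Lobel and R. Parr, "An optimal tightness bound for the simulation lemma," arXiv:2406.16249, 2024.

[4] L. M. Bhamidipaty, E. S. Whitammer, D. Abel, M. J. Kochenderfer, and S. Ramamoorthy, "Imperfect world models are exploitable," arXiv:2605.15960, 2026.

[5] B. Bozkurt, A. Mahajan, A. Nayyar, and Y. Ouyang, "Model approximation in MDPs with unbounded per-step cost," arXiv:2402.08813, 2024.

[6] Y. Zhou, Y. Song, and S. Yüksel, "Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs," arXiv:2410.14116, 2024.

[7] A. Nilim and L. El Ghaoui, "Robust control of Markov decision processes with uncertain transition matrices," *Operations Research*, vol. 53, pp. 780–798, 2005.

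[8] S. Mannor, D. Simester, P. Sun, and J. N. Tsitsiklis, "Bias and variance in value function estimation," in *ICML*, 2004.

[9] A. Agarwal, S. Kakade, and L. F. Yang, "Model-based reinforcement learning with a generative model is minimax optimal," in *COLT*, 2020.

[10] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, vol. 49, pp. 193–208, 2002.

[11] J. F. C. Kingman, "The first birth problem for an age-dependent branching process," *Annals of Probability*, vol. 3, pp. 790–801, 1975.

[12] J. D. Biggins, "The first- and last-birth problems for a multitype age-dependent branching process," *Advances in Applied Probability*, vol. 8, pp. 446–459, 1976.

[13] F. Comets and V. Vargas, "Majorizing multiplicative cascades for directed polymers in random media," arXiv:math/0510525, 2005.

[14] V. L. Nguyen, "A note about domination and monotonicity in disordered systems," arXiv:1606.01835, 2016.

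[15] W. König, *The Parabolic Anderson Model: Random Walk in Random Potential*. Birkhäuser, 2016.

[16] J. D. Esary, F. Proschan, and D. W. Walkup, "Association of random variables, with applications," *Annals of Mathematical Statistics*, vol. 38, pp. 1466–1474, 1967.
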